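# The Parisi Constant as an Approximation Threshold under Disorder-Adaptive Perturbations of the SK Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Sherrington–Kirkpatrick ground state when an adversary may alter a typical instance after seeing it. All lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Suppose the adversary must preserve the spectrum of the GOE coupling matrix, and may add only a matrix of rank at most $n^\varepsilon$ with entries at most $n^{-1+\varepsilon}$. Then the threshold for polynomial-time approximation is exactly the Parisi constant $P_*\approx0.763$. Message passing still attains energy density arbitrarily close to $P_*$, while no efficient algorithm distinguishes optimum $P_*+\varepsilon$ from optimum $1-\varepsilon$. Sampling these instances is hard at every $\beta>0.893$.

Two weaker adversaries also produce hardness. A perturbation of any fixed operator norm $\delta\in(0,1)$ creates a gap of order $\delta^{12}$, which excludes an approximation scheme. With unchanged couplings, an external field with entries at most $n^{-\varepsilon}$, for small fixed $\varepsilon$, excludes a fully polynomial scheme. The algorithm and these last two results use Lopatto's theorem on full replica symmetry breaking.

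## 1 Model and main theorems

Let $W$ be an $n\times n$ GOE matrix, with off-diagonal variance $1/n$ and diagonal variance $2/n$. For symmetric $J$ and $h\in\mathbb R^n$, put

$$\mathrm{OPT}(J,h)=\frac1n\max_{x\in\{\pm1\}^n}\Big\{\frac12x^\top Jx+h^\top x\Big\},\qquad \mathrm{OPT}(J)=\mathrm{OPT}(J,0).$$

Then $\mathrm{OPT}(W)\to P_*$ in probability, whereas the largest eigenvalue certifies only $\mathrm{OPT}(W)\le1+o(1)$.

Let $\mathcal N_\varepsilon(W)$ consist of the symmetric matrices $J$ that have the same eigenvalues as $W$ and satisfy

$$\operatorname{rank}(J-W)\le n^\varepsilon,\qquad \max_{i,j}|J_{ij}-W_{ij}|\le n^{-1+\varepsilon}.$$

An *algorithm* is randomized and runs in polynomial time. It *solves* a task on a class depending on $W$ if, for all large $n$ and with probability at least $0.9$ over $W$, it succeeds with probability at least $0.9$ on each member of the class. The lower bounds hold even if the algorithm also receives $W$. Our own algorithm receives only $J$.

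**Theorem 1.1 (Exact approximation threshold).** *Fix $0<\varepsilon<1/10$ and consider the class $\mathcal N_\varepsilon(W)$.*

*(i) Some algorithm finds $x\in\{\pm1\}^n$ with $x^\top Jx/(2n)\ge P_*-\varepsilon$.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm distinguishes $\mathrm{OPT}(J)\le P_*+\varepsilon$ from $\mathrm{OPT}(J)\ge1-\varepsilon$.*

*Moreover, every approximation ratio below $P_*$ is attainable on this class. Under the same assumption, no ratio above $P_*$ is attainable.*

**Theorem 1.2 (Arbitrarily small operator norm).** *There is an absolute constant $c>0$ with the following property. Fix $0<\varepsilon<1/10$ and $0<\delta<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm distinguishes*

$$\mathrm{OPT}(J)\le P_*+c\delta^{12}\qquad\text{from}\qquad\mathrm{OPT}(J)\ge P_*+2c\delta^{12}$$

*on the class $\{J\in\mathcal N_\varepsilon(W):\|J-W\|_{\rm op}\le\delta\}$.*

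**Theorem 1.3 (Vanishing external field).** *Fix $0<\varepsilon\le1/100$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm estimates $\mathrm{OPT}(W,h)$ to additive error $n^{-3\varepsilon}$ on the class $\{(W,h):\|h\|_\infty\le n^{-\varepsilon}\}$.*

**Corollary 1.4 (Sampling).** *Fix $0<\varepsilon<1/10$ and $\beta>2-2\sqrt{1-\log2}\approx0.8921$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm has the following property for all large $n$: with probability at least $0.9$ over $W$, its output on every $J\in\mathcal N_\varepsilon(W)$ is within total variation $1/2$ of the law proportional to $e^{\beta x^\top Jx/2}$.*

**Overview.** We control the leading eigenspace of the couplings and leave the rest random. Its effect on the optimum is then determined by the coordinate distributions of its vectors. Gaussian scale mixtures give no gain over $P_*$. A Boolean vector raises the optimum to $1$. A suitable slight departure from the Gaussian law already gives a strict gain. Deciding which distributions occur in a subspace is NP-hard, and we place such a subspace at the spectral edge by a low-rank rotation. An external field acts by translating the subspace.

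**Earlier work.** Our starting point is [1], where a disorder-dependent field built from one leading mode slows Glauber dynamics at $\beta=19/20$. We take from it the order of quantifiers and the decomposition into leading modes and a projected GOE remainder.

For unperturbed disorder, Montanari [2] gave an approximation scheme under a full-support hypothesis, since proved by Lopatto [4]. See [3, 6] for extensions and [5] for a fully polynomial algorithm. Our algorithm is a variant of [2, 3]. Ivkov and Schramm [7] studied the robustness of message passing to corrupted principal minors. Unperturbed zero-field sampling is efficient for all $\beta<1$; see [12] and its references.

The closest lower bound is that of Bandeira, Kunisky and Wein [8]. They plant a Boolean vector near the leading eigenspace and, assuming a low-degree conjecture, rule out certificates better than the spectral one. Theorem 1.1(ii) obtains the same gap from a worst-case assumption, for perturbed instances. Other known hardness results concern the exact partition function [9] or worst-case matrices [11, 13]. The label-cover subspace below comes from [10, 11], the cubic encoding of cliques from [18], and the use of recentered slices from the TAP approach [17].

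**Remark 1.5 (Scope).** The perturbations depend on $W$, so we obtain no average-case lower bound for the unperturbed model. In Theorem 1.1(ii) and Corollary 1.4 the perturbation has operator norm of order one. We do not claim that the exponents in Theorems 1.2 and 1.3 are sharp.

The proof has four parts:

- (i) a reduction to one-dimensional distributions (Section 2);
- (ii) a strict gain near the Gaussian law and an upper bound for scale mixtures (Sections 3–5);
- (iii) hard rotations and the matching algorithm (Sections 6–7);
- (iv) the encoding by an external field (Section 8).

Throughout, $G$ is an independent GOE matrix, $Z$ is a standard Gaussian, and $\mathrm{He}_3(z)=z^3-3z$. We write $|\cdot|$ for the Euclidean norm, and "whp" for "with probability tending to one". Inputs have a fixed polynomial number of bits. The reductions use only Gaussian sampling, eigenvalues, and linear algebra that is polynomially well-conditioned whp, so we suppress rounding.

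## 2 Prescribing the leading eigenspace

For a $k$-dimensional subspace $E\subseteq\mathbb R^n$, define

$$J_E=Q\Lambda Q^\top.$$

Here $\Lambda$ lists the eigenvalues of a GOE matrix in decreasing order. The matrix $Q$ is independent of $\Lambda$ and uniform among orthogonal matrices whose first $k$ columns span $E$. If $E$ is uniformly random, then $J_E$ is exactly GOE. For fixed orthogonal $O$, the matrix $OJ_EO^\top$ has the law of $J_{OE}$.

**Lemma 2.1 (Two Gaussian representations).** *Let $1\le k\le n^{1/10}$, let $P$ project onto $E^\perp$, and put $A=(2+n^{-1/2})I-G$. On the event $A\succ0$, define symmetric matrices by*

$$A_1=PAP,\qquad v^\top A_2v=\min_{e\in E}(v-e)^\top A(v-e),$$

*and set both to zero otherwise. For each $i\in\{1,2\}$, there is a coupling under which, whp,*

$$\|2I-J_E-A_i\|_{\rm op}\le Cn^{-1/2}.$$

*Proof.* The matrix $A_i$ is positive semidefinite and vanishes on $E$. Its law is invariant under orthogonal maps preserving $E$. It can therefore be written as $Q\operatorname{diag}(\alpha_j)Q^\top$, with $Q$ distributed as above and independent of the increasing eigenvalues $\alpha_j$. Use this same $Q$ for $J_E$.

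Let $a_j$ be the increasing eigenvalues of $A$, with $a_j=0$ for $j\le0$. Then $a_{j-k}\le\alpha_j\le a_j$. For $A_1$ this is Cauchy interlacing. For $A_2$ it holds because $A-A_2$ is positive semidefinite of rank $k$.

By rigidity [14], whp every GOE eigenvalue lies within $n^{-3/5}$ of the corresponding semicircle quantile. In particular $A\succ0$ whp. Quantiles whose indices differ by $k$ differ by at most $C(k/n)^{2/3}$. The bound follows. $\square$

Define

$$\Psi(J,a)=-\frac1{2n}\min_{x\in\{\pm1\}^n}(x-a)^\top(2I-J)(x-a).$$

Expanding the square gives

$$\Psi(J,m)=\mathrm{OPT}(J,h)-1-\frac{m^\top h}{2n},\qquad h=(2I-J)m.\tag{1}$$

For a real random variable $X$, let $\psi_n(X)=\mathbb E\Psi(G,a)$, where the coordinates of $a$ are independent copies of $X$. Under any coupling,

$$|\psi_n(X)-\psi_n(X')|\le C(1+\|X\|_{L^2}+\|X'\|_{L^2})\|X-X'\|_{L^2}.\tag{2}$$

Call a random $n\times k$ matrix $Y$ *admissible* if $1\le k\le n^{1/10}$, its rows $y_i$ are i.i.d. with $\mathbb Ey_iy_i^\top=I$, and $w^\top y_i$ has subgaussian norm $O(n^{1/20})$ uniformly over unit vectors $w$. Bernstein's inequality and a net give $\|Y^\top Y/n-I\|_{\rm op}=o(1)$ whp.

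**Proposition 2.2 (Reduction to scalar laws).** *Let $Y$ be admissible, with column space $E$. Suppose the pairs $(y_i,m_i)$ are i.i.d. and $m_i\sim N(0,\mu^2)$, where $0\le\mu\le1$. Given $(Y,m)$, sample $J_E$. For every fixed $R\ge20$, whp,*

$$\Big|\Psi(J_E,m)-\sup_{|t|\le R}\psi_n(m_1+t^\top y_1)\Big|\le n^{-1/4}.$$

*Proof.* Use the representation $A_2$. Whp, $\|A\|_{\rm op}\le5$, the compression of $A$ to $E$ is at least the identity, and $|m|\le2\sqrt n$. For every spin vector $x$, the minimizer $e=Yt$ associated with $v=x-m$ then satisfies $|t|\le20$. Exchanging the minimizations over $x$ and $t$ gives

$$\Psi(J_E,m)=\sup_{|t|\le R}\Psi(G,m+Yt)+O(n^{-1/2}).$$

Restrict $t$ to a $1/n$-net of size $e^{O(k\log n)}$, at a cost $O(1/n)$. Conditional Gaussian concentration replaces $\Psi$ by $\mathbb E_G\Psi$ on the whole net, with error $O(\sqrt{k\log n/n})$.

The function $a\mapsto\mathbb E_G\Psi(G,a)+|a|^2/n$ is convex and $C/\sqrt n$-Lipschitz. We use the following inequality from [15]: a convex $L$-Lipschitz function of independent variables $a_i$ deviates from its mean by more than $u$ with probability at most

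$$2\exp\big(-cu^2/(L^2\|\max_i|a_i|\|_{\psi_2}^2)\big).$$

Apply this to $a=m+Yt$, and apply Bernstein's inequality to $|a|^2/n$. After a union bound over the net, both errors are $O(n^{-1/3})$. $\square$

Guerra's bound gives $\mathbb E\,\mathrm{OPT}(W)\le P_*$ for every $n$ [16]. Take $k=1$, $m=0$ and $Y$ Gaussian in Proposition 2.2. By concentration of $\mathrm{OPT}(W)$, for large $n$,

$$\sup_{|\sigma|\le21}\psi_n(\sigma Z)\le P_*-1+2n^{-1/4}.\tag{3}$$

## 3 The Parisi diffusion near the origin

For $\beta>0$, let $\gamma(s)$ be $\beta$ times the distribution function of the zero-field Parisi measure. Let $\Phi$ solve

$$\Phi_s+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad\Phi(1,x)=\beta^{-1}\log(2\cosh\beta x).$$

The Parisi formula [16] states that

$$P_\beta:=\lim_n\frac1{\beta n}\mathbb E\log\sum_xe^{\beta x^\top Wx/2}=\Phi(0,0)-\frac12\int_0^1s\gamma(s)\,ds.$$

Thus $P_\beta$ is nonincreasing and $P_*\le P_\beta\le P_*+\beta^{-1}\log2$. For $\beta\le1$, one has $\gamma\equiv\beta$ and $P_\beta=\beta^{-1}\log2+\beta/4$.

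We use the following facts from [4, Theorem 1.1, Propositions 2.1 and 3.1, Lemmas 2.5 and 2.6]. The function $\Phi$ is even in $x$, has bounded spatial derivatives of every positive order, and satisfies

$$|\Phi_x|\le1,\qquad\Phi_{xx}>0,\qquad\Phi_{xxx}(s,x)\le0\quad(x\ge0).\tag{4}$$

For $\beta>1$, the Parisi measure has support $[0,q_*]$ with $0<q_*<1$. Let

$$dX_s=\gamma\Phi_x(s,X_s)\,ds+dB_s,\quad X_0=0,\qquad M_s=\Phi_x(s,X_s),\quad\chi_s=\Phi_{xx}(s,X_s).$$

Then $dM_s=\chi_s\,dB_s$, and

$$\mathbb EM_s^2=s,\qquad\mathbb E\chi_s^2=1\qquad(0\le s\le q_*).\tag{5}$$

**Lemma 3.1 (Estimates uniform in temperature).** *For $\beta\ge2$,*

$$1-q_*\le\frac1\beta,\qquad\int_0^{q_*}\mathbb E\chi_s\,ds\ge P_*-\frac1\beta.\tag{6}$$

*There is also $\kappa=\kappa(\beta)\in[c,C]$ such that, for $0<t\le1/2$ and $Z=B_{t^2}/t$,*

$$\|M_{t^2}-tZ+\kappa t^3\mathrm{He}_3(Z)\|_{L^2}\le Ct^5,\qquad\int_0^{t^2}(1-\mathbb E\chi_s)\,ds=3\kappa^2t^6+O(t^8).\tag{7}$$

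*All constants are absolute and $c>0$.*

*Proof.* Itô's formula gives

$$d\chi_s=-\gamma\chi_s^2\,ds+\Phi_{xxx}(s,X_s)\,dB_s.\tag{8}$$

By (5), $\chi_0=1$ and $\mathbb E\chi_s=1-\int_0^s\gamma$ on $[0,q_*]$. Put $d=1-q_*$. Since $\gamma=\beta$ on $[q_*,1]$,

$$\Phi(q_*,x)=\beta^{-1}\log(2\cosh\beta x)+\beta d/2.$$

Hence $\mathbb E\chi_{q_*}=\beta d$, and so $\int_0^1\gamma=1$. In particular, $d\le1/\beta$ and $\gamma(s)\le1/(1-s)$.

Two more applications of Itô's formula yield

$$\mathbb E\Phi(q_*,X_{q_*})=\Phi(0,0)+\frac12\int_0^{q_*}s\gamma,\qquad\mathbb EX_{q_*}M_{q_*}=\int_0^{q_*}(s\gamma+\mathbb E\chi_s).$$

Use $\log(2\cosh y)=y\tanh y+\mathsf h(\tanh y)$, where $\mathsf h(m)\le\log2$ is the entropy of a spin of mean $m$. We obtain

$$P_\beta=\int_0^{q_*}\mathbb E\chi_s\,ds+\beta^{-1}\mathbb E\mathsf h(M_{q_*})+\beta d^2/4,$$

which proves (6).

On $[0,3/4]$, the function $\Phi_x$ is bounded by one and solves a viscous Burgers equation with coefficient $\gamma\le4$. Heat-kernel smoothing bounds each of its spatial derivatives on $[0,1/2]$ independently of $\beta$. The equation then bounds their time derivatives.

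Set $6\kappa=-\Phi_{xxxx}(0,0)\le C$. We next bound $\kappa$ from below. Since $q_*\ge1/2$, (4) and (5) give $\Phi_{xx}(1/2,0)\ge1$ and $\Phi_{xx}(1/2,2)\le1/2$. The derivative bounds therefore provide an interval $I\subseteq[c,3]$ of length $c$ on which $-\Phi_{xxx}(1/2,\cdot)\ge1/8$.

The odd function $v=-\Phi_{xxx}$ satisfies

$$v_s+\tfrac12v_{xx}+\gamma\Phi_xv_x+3\gamma\Phi_{xx}v=0.$$

The potential is nonnegative, so Feynman–Kac on the positive half-line gives

$$v(0,x)\ge\tfrac18\,\mathbb P_x\big(X>0\text{ on }[0,1/2],\ X_{1/2}\in I\big).$$

For $0<x\le1$, with probability at least $cx$ the path $x+B$ stays positive until time $1/4$ and ends in $[1,2]$. The drift of $X$ lies in $[0,2]$ while $X>0$, so on that event $X$ stays positive and $X_{1/4}\in[1,3]$. From there, Girsanov's theorem gives probability at least $c$ of staying positive and ending in $I$. Thus $v(0,x)\ge cx$ and $\kappa\ge c$.

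Finally, $|\Phi_{xxx}(s,x)|\le C|x|$ and (8) imply $\|\chi_s-1\|_{L^2}\le Cs$. Consequently,

$$\int_0^s\gamma=1-\mathbb E\chi_s=\tfrac12\mathbb E(\chi_s-1)^2\le Cs^2.\tag{9}$$

It follows that $X_s=B_s+O(s^2)$ and $\Phi_{xxx}(s,X_s)=-6\kappa B_s+O_{L^2}(s^{3/2})$. Substitution into (8) gives

$$\chi_s=1-3\kappa(B_s^2-s)+O_{L^2}(s^2).$$

Integration against $dB_s$ proves the first part of (7). The identity in (9) proves the second. $\square$

## 4 A Lanczos lower bound near the Gaussian law

**Proposition 4.1 (Strict gain).** *There are absolute constants $c,C,t_0>0$ such that the following holds with $\kappa=\kappa(n)$. If $0<t\le t_0$, and $X$ is coupled with $Z$ and satisfies $\|X\|_{L^4}\le10$, then*

$$\psi_n(X)\ge P_*-1+ct^6-2\,\mathbb E\big(X-tZ+\kappa t^3\mathrm{He}_3(Z)\big)^2-Cn^{-1/12}.$$

*Proof.* Take $\beta=n$ and $q=t^2$. Run $n$ independent copies of the diffusion, and regard $B_s,M_s$ as vectors. Sample $a_i$ from the conditional law of $X$ given $Z=B_q^{(i)}/t$, and include $a$ in the filtration at time $q$. Put

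$$L=\lceil n^{1/12}\rceil,\qquad\Delta=(q_*-q)/L,\qquad s_\ell=q+\ell\Delta.$$

Define

$$v_\ell=M_{s_\ell}-M_{s_{\ell-1}}\quad(1\le\ell\le L),\qquad v_{L+1}=M_q-a,\qquad g_\ell=\frac{B_{s_{\ell+1}}-B_{s_\ell}}{\sqrt\Delta}.$$

Let $e_1,\dots,e_{L+1}$ be the Gram–Schmidt vectors of the $v_\ell$, with any adapted choice in case of degeneracy. Let $P_\ell$ project onto $\{e_1,\dots,e_\ell\}^\perp$. With independent standard Gaussians $\omega_\ell$ and an independent GOE matrix $G'$, set

$$G=\frac1{\sqrt n}\sum_{\ell=1}^{L+1}\Big(\sqrt2\,\omega_\ell e_\ell e_\ell^\top+e_\ell(P_\ell g_\ell)^\top+(P_\ell g_\ell)e_\ell^\top\Big)+P_{L+1}G'P_{L+1}.$$

The vector $e_\ell$ is known at time $s_\ell$, while $g_\ell$ is independent of that past. Backward induction shows that, given the past at $s_\ell$, the terms from index $\ell$ onward form a GOE block on the range of $P_{\ell-1}$. Hence $G$ is GOE and independent of $a$. This is the regression of [1, Lemma 2.1], with queries chosen as in [2].

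Consider the vectors $v_\ell/\sqrt\Delta$ and $g_\ell$ for $\ell\le L$, together with $v_{L+1}$. Every coordinatewise product of two of them has second moment $O(L)$, because martingale increments are bounded by $2$. Put $\rho=n^{-1/4}$. By Chebyshev's inequality, all their inner products divided by $n$ are within $\rho$ of their means, except with probability $O(L^3/(n\rho^2))=O(n^{-1/4})$.

In mean, the $v_\ell/\sqrt\Delta$ are orthonormal, and $v_{L+1}$ is orthogonal to all the other vectors. For $\ell<j\le L$,

$$\frac1n\mathbb E\,g_\ell^\top v_j=\mathbf 1_{\{j=\ell+1\}}\Delta^{-1/2}\int_{s_\ell}^{s_{\ell+1}}\mathbb E\chi_s\,ds.$$

On the good event, $|e_\ell-v_\ell/\sqrt{n\Delta}|=O(L\rho)$ for $\ell\le L$. Also, the projection of $\sum_{j>\ell}v_j$ onto the first $\ell$ queries has norm $O(L\rho\sqrt n)$. Therefore $w=\sum_{\ell\le L+1}v_\ell=M_{q_*}-a$ satisfies

$$\frac{e_\ell^\top w}{\sqrt n}=\sqrt\Delta+O(L\rho),\qquad\frac{g_\ell^\top P_\ell w}{n}=\frac{\mathbf 1_{\{\ell<L\}}}{\sqrt\Delta}\int_{s_\ell}^{s_{\ell+1}}\mathbb E\chi_s\,ds+O(L\rho).$$

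We have $P_{L+1}w=0$, and the terms of $w^\top Gw$ containing the $\omega_\ell$ have total conditional standard deviation $O(\sqrt n)$. Thus, outside an event of probability $O(n^{-1/4})$,

$$\frac{w^\top Gw}{2n}=\int_q^{q_*}\mathbb E\chi_s\,ds+O(n^{-1/12}),\qquad\frac{|w|^2}n=q_*-q+\mathbb E(M_q^{(1)}-a_1)^2+O(n^{-1/12}).$$

Choose $x=\operatorname{sgn}M_{q_*}$. By (6), $\mathbb E|x-M_{q_*}|^2\le n(1-q_*)\le1$. Replacing $w$ by $x-a$ thus costs $O(n^{-1/4})$, except with probability $O(n^{-1/2})$. Using (6) again,

$$\Psi(G,a)\ge P_*-1+\int_0^q(1-\mathbb E\chi_s)\,ds-\mathbb E(M_q^{(1)}-a_1)^2-Cn^{-1/12}.$$

The variable $\Psi(G,a)$ is bounded in $L^2$, so the exceptional event contributes $O(n^{-1/8})$ to its expectation. Now apply (7) and take $t_0$ small. $\square$

## 5 An upper bound for Gaussian scale mixtures

In this section $\beta>0$ is fixed.

**Lemma 5.1 (Recentered slices).** *Let $0\le r\le1$, $q=r^2$, $0\le\lambda\le1+\beta$, and $|z|^2=n$. Let $S$ be a nonempty set of spin vectors satisfying $|z^\top x/n-r|\le1/n$. Put $H(x)=\frac12(x-rz)^\top G(x-rz)$. Then*

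$$\frac1{\beta n}\mathbb E\log\sum_{x\in S}e^{\beta H(x)}\le\frac1n\sum_i\Phi(q,\lambda z_i)-\lambda r-\frac12\int_q^1s\gamma+O_\beta(1/n).$$

*Proof.* We use Guerra's interpolation [16]. On $S$, the covariance of $H$ is $n(R-q)^2/2+O(1)$, where $R=x^\top x'/n$. By continuity, assume that $\gamma$ is a step function.

Take a Ruelle cascade whose overlap $\tau_{\alpha\alpha'}\in[q,1]$ has distribution function $\gamma/\beta$ on that interval, with $\tau_{\alpha\alpha}=1$. Take independent Gaussian fields $\zeta_1,\dots,\zeta_n$ of covariance $\tau-q$, and $\zeta_0$ of covariance $(\tau^2-q^2)/2$. For $0\le b\le1$, consider

$$\sqrt b\,\big(H(x)+\sqrt n\,\zeta_0(\alpha)\big)+\sqrt{1-b}\sum_i\zeta_i(\alpha)x_i+\lambda z^\top x.$$

The covariance at $b=1$ minus that at $b=0$ is

$$n\Big(\frac{(R-q)^2}2+\frac{\tau^2-q^2}2-R(\tau-q)\Big)+O(1)=\frac n2(R-\tau)^2+O(1).$$

Its main term is nonnegative and vanishes on the diagonal. By Gaussian integration by parts, the expected log partition function at $b=1$ exceeds that at $b=0$ by at most $O_\beta(1)$.

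At $b=0$, enlarge $S$ to the whole cube. The cascade formula gives $\beta\sum_i\Phi(q,\lambda z_i)$. At $b=1$, the cascade contributes $\frac{\beta n}2\int_q^1s\gamma$, and $\lambda z^\top x=n\lambda r+O_\beta(1)$ on $S$. Rearranging proves the lemma. $\square$

Let $Y$ be admissible, with column space $E$. Call a unit vector $w$ *$\eta$-diffuse* if $w^\top y_1$ is within $1$-Wasserstein distance $\eta$ of $\sigma Z$, for some $\sigma$ independent of $Z$ with $\mathbb E\sigma^2=1$. Put

$$\widehat Y=Y(Y^\top Y/n)^{-1/2},\qquad t(x)=\widehat Y^\top x/n.$$

Then $|t(x)|\le1$, and the projection of $x$ onto $E$ is $\widehat Yt(x)$.

**Proposition 5.2 (Diffuse directions give no gain).** *Let $\mathcal D$ contain the spin vectors for which $t(x)$ is a nonnegative multiple of an $\eta$-diffuse vector. Whp,*

$$\frac1{\beta n}\log\sum_{x\in\mathcal D}e^{\beta x^\top J_Ex/2}\le P_\beta+(1+\beta)\eta+o(1).$$

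*Proof.* By the representation $A_1$, uniformly in $x$,

$$\frac{x^\top J_Ex}{2n}=|t(x)|^2+\frac{(x-\widehat Yt(x))^\top G(x-\widehat Yt(x))}{2n}+o(1).$$

Cover $\{rw:0\le r\le1,\ w\text{ is }\eta\text{-diffuse}\}$ by a $1/n$-net of its own points, of size $e^{O(k\log n)}$. On the slice where $t(x)$ is within $1/n$ of $rw$, apply Lemma 5.1 with

$$z=\widehat Yw,\qquad\lambda=r+\frac1r\int_0^qs\gamma\le1+\beta,$$

taking $\lambda=0$ if $r=0$.

Gaussian concentration replaces each expected log partition function by its value, simultaneously over the net. Since $\Phi$ is Lipschitz and $\|\widehat Y-Y\|_{\rm op}=o(\sqrt n)$, subgaussian concentration also replaces the empirical averages by expectations. Summing over slices costs $o(1)$. It remains to bound

$$q+\mathbb E\Phi(q,\lambda w^\top y_1)-\lambda r-\frac12\int_q^1s\gamma.\tag{10}$$

By (4), $\Phi_x(q,x)/x$ is nonincreasing for $x>0$. Thus $u\mapsto\Phi(q,\sqrt u)$ is concave. Diffuseness and Jensen's inequality give

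$$\mathbb E\Phi(q,\lambda w^\top y_1)\le\mathbb E\Phi(q,\lambda Z)+\lambda\eta.$$

Now let $V_s=B_s+\int_0^s\gamma(u)B_u\,du$. The drift of $\Phi(s,V_s)$ is $\gamma(B_s\Phi_x-\Phi_x^2/2)\le\gamma B_s^2/2$. Moreover, $\mathbb E[V_q\mid B_q]$ has the law of $\lambda Z$. By convexity,

$$\mathbb E\Phi(q,\lambda Z)\le\mathbb E\Phi(q,V_q)\le\Phi(0,0)+\frac12\int_0^qs\gamma.$$

Since $q-\lambda r=-\int_0^qs\gamma$, expression (10) is at most $P_\beta+\lambda\eta$. $\square$

## 6 Embedding label cover by a low-rank rotation

A label-cover instance has a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{e,v}:[R]\to[R']$ for $v\in e$. A labeling satisfies an edge if the labels of its endpoints have the same image.

We use the smooth label-cover theorem [10], in the form stated in [11]. For all $\zeta,\nu>0$, there are constants $R,R'$, and a constant $d$ depending only on $\zeta$, for which it is NP-hard to distinguish

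- YES: some labeling satisfies all edges;
- NO: every labeling satisfies less than a $\zeta$ fraction.

The instances have three further properties. All fibers of the maps have size at most $d$. At each vertex, any two distinct labels collide on at most a $\nu$ fraction of the incident edges. Every vertex set of density $\eta$ spans at least an $\eta^2/2$ fraction of the edges.

Following [11], let $\mathcal H$ be the space of families $b=(b_v)\in(\mathbb R^R)^{\mathcal V}$ with

$$\sum_{i\in\pi_{e,v}^{-1}(j)}b_v(i)=\sum_{i\in\pi_{e,v'}^{-1}(j)}b_{v'}(i)\qquad(e=vv',\ j\in[R']).$$

Give it the squared norm $|\mathcal V|^{-1}\sum_v|b_v|^2$. Identify it isometrically with $\mathbb R^k$, where $k\le N:=R|\mathcal V|$. If $k=0$, the instance is a NO instance.

Choose $v$ and $\xi\in\{\pm1\}^R$ uniformly. Let $u\in\mathbb R^k$ represent the functional $b\mapsto b_v^\top\xi$. Then $\mathbb Euu^\top=I$ and $|u|\le\sqrt N$. In the YES case, the label indicators form a unit vector $b^*\in\mathcal H$ for which $u^\top b^*$ is a uniform sign.

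Call a unit vector $b$ *heavy* if at least an $\eta$ fraction of vertices satisfy $|b_v|\le1/\eta$ and $\|b_v\|_\infty\ge\eta$.

**Lemma 6.1 (Heavy or diffuse).** *For each $0<\eta<1$, one can choose $\zeta,\nu$ so that NO instances have no heavy vector. In any instance, if a unit vector $b$ is not heavy, then $u^\top b$ is within $1$-Wasserstein distance $C\sqrt\eta$ of $|b_v|Z$.*

*Proof.* The first assertion is the decoding argument of [11]. Suppose $b$ is heavy. At each vertex witnessing this, put

$$A_v=\{i:|b_v(i)|\ge\eta/2\},\qquad A_v'=\{i:|b_v(i)|\ge\eta/(4d)\}.$$

Their sizes are at most $4\eta^{-4}$ and $16d^2\eta^{-4}$. Choose $\nu$ so that $\nu(16d^2\eta^{-4})^2\le\eta^2/4$. Then at least an $\eta^2/4$ fraction of all edges join two witnessing vertices and have both maps injective on the sets $A'$.

On such an edge $vv'$, a coordinate of $b_v$ of magnitude at least $\eta$ gives a fiber sum of magnitude at least $3\eta/4$. The matching fiber at $v'$ must then meet $A_{v'}$. Independent uniform labels from the sets $A_v$ therefore satisfy at least an $\eta^{10}/64$ fraction of edges in expectation. Take $\zeta=\eta^{10}/100$.

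If $b$ is not heavy, at most a $2\eta$ fraction of vertices have $\|b_v\|_\infty\ge\eta$. By Cauchy–Schwarz, they contribute at most $2\sqrt{2\eta}$ to the Wasserstein distance. At every other vertex, the $L^1$ Berry–Esseen inequality bounds the distance by $C\sum_i|b_v(i)|^3/|b_v|^2\le C\eta$. $\square$

Fix $0<\theta<\pi/2$ and take $n=\lceil N^{10/\varepsilon}\rceil$. Let $U$ have independent rows distributed as $u$, and let $Y_0$ be an independent standard Gaussian $n\times k$ matrix. The matrix

$$Y=\cos\theta\,Y_0+\sin\theta\,U$$

is admissible. Let $E_0,E$ be the column spaces of $Y_0,Y$. Let $O$ rotate $E_0$ onto $E$ through their principal angles, fixing $(E_0+E)^\perp$. Set

$$W=J_{E_0},\qquad J=OWO^\top.\tag{11}$$

Then $W$ is GOE and independent of $U$. Given $(Y_0,U)$, the matrix $J$ has the law of $J_E$.

**Lemma 6.2 (Size of the perturbation).** *Whp, $J\in\mathcal N_\varepsilon(W)$ and $\|J-W\|_{\rm op}\le5\theta$.*

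*Proof.* For $T=(Y_0,U)$, whp $T^\top T/n=I+o(1)$ in operator norm. All principal angles are therefore $\theta+o(1)$. Hence $\|O-I\|_{\rm op}\le\theta+o(1)$, which gives the norm bound. The spectrum is unchanged, and the rank of $J-W$ is at most $4k$.

Write $O-I=TKT^\top/n$ with $\|K\|_{\rm op}\le3$. Whp every row of $T$ and $WT$ has norm $O(\sqrt{N\log n})$. For $WU$ this follows from independence and Gaussian tails. For $WY_0$ it follows from the invariance of $E_0$ under $W$. Expanding

$$J-W=(O-I)W+W(O-I)^\top+(O-I)W(O-I)^\top$$

now bounds each entry by $CN\log n/n\le n^{-1+\varepsilon}$. $\square$

Adding an independent Gaussian preserves the class of Gaussian scale mixtures. Thus every non-heavy vector is $C\sqrt\eta$-diffuse for $Y$. In the NO case, Proposition 5.2 applies to the whole cube. Taking $\beta$ large and then $\eta$ small gives, for any prescribed $\varepsilon'>0$,

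$$\mathrm{OPT}(J)\le P_*+\varepsilon'\qquad\text{whp in the NO case.}\tag{12}$$

*Proof of Theorem 1.1(ii).* In the YES case, $x=Ub^*$ is a spin vector. Its distance from $E$ is at most $\cot\theta\,|Y_0b^*|$. The eigenvalues of $J$ on $E$ are $2-o(1)$, and all others are at least $-2-o(1)$. Hence whp

$$\mathrm{OPT}(J)\ge1-2\cot^2\theta-o(1).$$

Choose $\theta$ close to $\pi/2$. By (12) and Lemma 6.2, an algorithm for the stated gap would decide label cover with probability at least $0.81-o(1)$. $\square$

*Proof of Theorem 1.2.* Put $\sigma=\sin\theta$. In the YES case, $y_1^\top b^*$ has the law of $z_\sigma=\sqrt{1-\sigma^2}\,Z+\sigma\xi$, with $\xi$ an independent uniform sign. For $\sigma\le1/2$, these laws solve the continuity equation with the Lipschitz velocity field

$$\mathbb E[\partial_\sigma z_\sigma\mid z_\sigma=x]=\frac{\tanh(\sigma x/(1-\sigma^2))-\sigma x}{1-\sigma^2}=-\frac{\sigma^3}3\mathrm{He}_3(x)+O\big(\sigma^5(1+|x|^5)\big).$$

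Its flow, started from $Z$, has the law of $z_\sigma$ at time $\sigma$. The flow moves by $O(\sigma^4)$ in every $L^p$. Integrating the expansion therefore gives a coupling with

$$z_\sigma=Z-\frac{\sigma^4}{12}\mathrm{He}_3(Z)+O_{L^2}(\sigma^6).$$

Choose $t$ by $\kappa t^2=\sigma^4/12$, and apply Proposition 4.1 to $X=tz_\sigma$. The squared error is $O(t^8)$. For $\theta$ below an absolute constant, Proposition 2.2 with $m=0$ yields, whp,

$$\mathrm{OPT}(J)\ge P_*+c'\theta^{12}.$$

Take $\theta$ to be a small absolute multiple of $\delta$. Lemma 6.2 and (12) complete the reduction. $\square$

*Proof of Corollary 1.4.* The assumption on $\beta$ gives $P_\beta<1$. Choose $\theta$ close to $\pi/2$ and $\eta$ small. Almost surely $t(x)\ne0$ for every spin vector. Run the sampler on (11), and accept if $t(x)/|t(x)|$ is heavy.

A NO instance is never accepted. In the YES case, one configuration has energy density close to $1$. By Proposition 5.2, all rejected configurations together have exponentially small Gibbs mass. The acceptance probability is thus at least $0.45-o(1)$, and repetition decides label cover. $\square$

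## 7 A matching algorithm

An odd Lipschitz function of a Gaussian vector has bounded covariance. The iterates of an odd message-passing scheme therefore barely interact with any perturbation of small Frobenius norm.

**Proposition 7.1 (Robust message passing).** *For every $\varepsilon'>0$, there are $\rho>0$ and an algorithm with the following property whp over $W$. For every symmetric $J$ with $\|J\|_{\rm op}\le3$ and $\|J-W\|_F^2\le\rho n$, it finds with probability at least $0.9$ a spin vector satisfying $x^\top Jx/(2n)\ge P_*-\varepsilon'$.*

*Proof.* Fix a large $\beta$, and then a large power of two $L$. Put $\Delta=q_*/L$, and let $Z_\ell$ be the normalized increment of $B$ on $[\ell\Delta,(\ell+1)\Delta]$. Define

$$m_\ell=\mathbb E[M_{q_*}\mid Z_0,\dots,Z_{\ell-1}],\qquad c_\ell=\|m_\ell-m_{\ell-1}\|_{L^2},\qquad F_\ell=\frac{m_\ell-m_{\ell-1}}{c_\ell}.$$

Here $m_0=0$. We have $c_\ell\le\sqrt\Delta$ by (5), and $c_\ell>0$ because

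$$\mathbb Em_LZ_\ell=\Delta^{-1/2}\int_{\ell\Delta}^{(\ell+1)\Delta}\mathbb E\chi_s\,ds>0\qquad(0\le\ell<L).\tag{13}$$

The $F_\ell$ are orthonormal and odd. They are Lipschitz, since the diffusion is Lipschitz in its driving path and the Brownian bridges are independent of the $Z_\ell$.

Start from a standard Gaussian $z^0\in\mathbb R^n$ and iterate coordinatewise:

$$f^\ell=F_\ell(z^0,\dots,z^{\ell-1}),\qquad z^\ell=Wf^\ell-\sum_{j=1}^{\ell-1}\mathbb E[Z_jF_\ell]\,f^j.$$

State evolution for Lipschitz message passing with memory [2, 3] states that the empirical law of the iterates converges, with second moments, to a centered Gaussian law. Its coordinates with indices $j,\ell\ge1$ have covariance $\mathbb EF_jF_\ell$ and are independent of coordinate $0$. Here the limit is the standard Gaussian law.

For $m=\sum_\ell c_\ell f^\ell\in[-1,1]^n$, it follows that, in probability,

$$\frac{|m|^2}n\to\mathbb Em_L^2,\qquad\frac{m^\top Wm}{2n}\to\sum_{\ell=1}^{L-1}c_\ell\,\mathbb Em_LZ_\ell.$$

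By martingale convergence, $\sum_\ell(\sqrt\Delta-c_\ell)^2\le q_*-\mathbb Em_L^2\to0$ as $L\to\infty$. By (13), the two limits therefore tend to $q_*$ and $\int_0^{q_*}\mathbb E\chi_s\,ds$.

Now fix $W$ with $\|W\|_{\rm op}\le3$, and fix $D=J-W$. Each map $z^0\mapsto f^\ell$ is odd and $C$-Lipschitz, where $C=C(\beta,L)$. The Gaussian Poincaré inequality gives $\mathbb E_{z^0}f^\ell(f^\ell)^\top\preceq C^2I$. Thus

$$\mathbb E_{z^0}|Df^\ell|^2\le C^2\|D\|_F^2\le C^2\rho n.$$

The algorithm runs the same recursion with $J$ in place of $W$. Marking its iterates by tildes,

$$|\tilde z^\ell-z^\ell|\le|Df^\ell|+C\sum_{j<\ell}|\tilde z^j-z^j|.$$

Hence $\mathbb E_{z^0}(|\tilde m-m|^2+|Dm|^2)\le C'\rho n$.

Output $x=\operatorname{sgn}\tilde m$, for which $|x-\tilde m|^2\le n-|\tilde m|^2$. Choose $\beta$, $L$ and $\rho$ in that order, and use (6) and Markov's inequality. The state-evolution event does not involve $J$, and whp its conditional probability given $W$ is $1-o(1)$. The conclusion therefore holds for all the stated $J$. $\square$

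*Completion of Theorem 1.1.* On $\mathcal N_\varepsilon(W)$ we have $\|J-W\|_F^2\le n^{2\varepsilon}=o(n)$ and $\mathrm{OPT}(J)\le1+o(1)$. Proposition 7.1 gives (i) and every ratio below $P_*$. A ratio above $P_*$ would contradict (ii) on the subclass $\mathcal N_{\varepsilon'}(W)$ for small enough $\varepsilon'$. $\square$

## 8 Embedding cliques by a vanishing external field

Write $[x]$ for the projection of $x$ onto $[-1,1]$. Fix

$$\mu=n^{-11\varepsilon/10},\qquad\tau_0=n^{-\varepsilon/20},\qquad r=\tau_0^2.$$

Let $k\le n^{\varepsilon/100}$, and let $f:\mathbb R^k\to[-1,1]$ be odd. Draw independent pairs $(y_i,s_i)$ with density

$$1+f(y)[rs]\tag{14}$$

relative to the standard Gaussian law on $\mathbb R^{k+1}$. Both marginals are standard Gaussian. To sample, draw independent Gaussians $y,g$, and put $s=\pm g$ with probabilities $(1\pm f(y)[rg])/2$.

Let $E$ be the column space of $Y$, and set

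$$m=\mu s,\qquad W=J_E,\qquad h=(2I-W)m.$$

The matrix $W$ is exactly GOE.

**Lemma 8.1 (The field vanishes).** *Whp, $\|h\|_\infty\le n^{-\varepsilon}$.*

*Proof.* Whp every $v\in E$ satisfies $\|v\|_\infty\le C\sqrt{k\log n/n}\,|v|$. Write $m=m'+m''$ with $m'\in E$ and $m''\perp E$. Then $m'$, $(2I-W)m'$ and $m''$ all have sup norm $O(\mu\sqrt{k\log n})$.

Given $(Y,m)$, the law of $W$ is invariant under rotations fixing $E+\mathbb Rm$ pointwise. Thus $(2I-W)m''$ is a bounded multiple of $m''$ plus a spherically symmetric vector in $(E+\mathbb Rm)^\perp$ of length $O(\mu\sqrt n)$. The latter has sup norm $O(\mu\sqrt{\log n})$ whp. $\square$

Let $(z,s_\tau)$ have law (14) with $k=1$ and $f=[\tau\mathrm{He}_3]$. Define the nondecreasing function

$$\Gamma(\tau)=\sup_{|\tau'|\le\tau,\ |t|\le20}\psi_n(\mu s_{\tau'}+tz).$$

For a homogeneous multilinear cubic $p$, write $\|p\|=\max_{|w|=1}p(w)$.

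**Lemma 8.2 (The optimum measures a cubic norm).** *If $f=[p]$ and the Gaussian $L^2$ norm of $p$ is at most $n^{-\varepsilon/30}$, then whp*

$$|\Psi(W,m)-\Gamma(\|p\|)|\le2n^{-1/4}.\tag{15}$$

*Moreover, for large $n$,*

$$\Gamma(\tau_0)-\Gamma(n^{-4})\ge cn^{-5\varepsilon/2}.\tag{16}$$

*Proof.* For unit $w$, one has $\mathbb E[p(y)\mid w^\top y=z]=p(w)\mathrm{He}_3(z)$. By hypercontractivity, clipping either polynomial changes it by at most $n^{-10}$ in $L^1$. The law of $(w^\top y,s)$ is therefore within $2n^{-10}$ in total variation of that of $(z,s_{p(w)})$. Fourth moments are bounded, so these pairs can be coupled within $O(n^{-2})$ in $L^2$. Since $p$ maps the sphere onto $[-\|p\|,\|p\|]$, Proposition 2.2 and (2) give (15).

The same coupling argument gives $\Gamma(n^{-4})\le\Gamma(0)+O(1/n)$. At $\tau=0$, the variable $\mu s_0+tz$ is Gaussian. By (3),

$$\Gamma(n^{-4})\le P_*-1+3n^{-1/4}.$$

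For $|b|\le1$, the law with Gaussian density ratio $1+b[rs]$ has $\chi^2$-divergence $O(r^4)$ from $N(rb,1)$, because

$$\big|1+b[rs]-e^{rbs-r^2b^2/2}\big|\le Cr^2(1+s^2)e^{|s|}.$$

Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for a unit-variance Gaussian reference [19] bounds their distance by $O(r^2)$. Applying this conditionally on $z$ gives

$$s_{\tau_0}=g+\tau_0^3\mathrm{He}_3(z)+O_{L^2}(\tau_0^4),$$

where $g$ is a standard Gaussian independent of $z$.

Choose $t$ by $\kappa t^3=\mu\tau_0^3$. Then $t\to0$ and $\mu/t\to0$. Put $t'=\sqrt{t^2-\mu^2}$ and $Z=(\mu g-t'z)/t$. Since $z+Z\to0$ in every $L^p$,

$$\mu s_{\tau_0}-t'z=tZ-\kappa t^3\mathrm{He}_3(Z)+o_{L^2}(t^3).$$

Proposition 4.1 gives $\Gamma(\tau_0)\ge P_*-1+c\mu^2\tau_0^6-Cn^{-1/12}$. As $\mu^2\tau_0^6=n^{-5\varepsilon/2}$, this proves (16). $\square$

*Proof of Theorem 1.3.* Consider a graph with $N$ vertices and clique number $\omega$. We decide whether $\omega\ge\ell$, for a given $3\le\ell\le N$.

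The Motzkin–Straus theorem says that $\sum_{ij\in\mathcal E}a_ia_j$ has maximum $(1-1/\omega)/2$ on the simplex. Hence Nesterov's cubic $\sum_{ij\in\mathcal E}y_iy_jy_{ij}$, with one variable per vertex and per edge, has squared norm $\frac2{27}(1-1/\omega)$ [18]. Divide it by $(\frac2{27}(1-\frac1{\ell-1}))^{1/2}$ and call the result $p$. With $K=3N^2$, its dimension and $L^2$ norm are at most $K$, and

$$\omega<\ell\ \Longrightarrow\ \|p\|\le1,\qquad\omega\ge\ell\ \Longrightarrow\ \|p\|\ge1+1/K.$$

We do not know $\Gamma$ explicitly, so we calibrate against $p_0=3^{3/2}y_1y_2y_3$, which has norm one. Take $n=\lceil K^{100/\varepsilon}\rceil$ and $\tau_j=\tau_0(1+1/K)^{-j}$. Stop at the first index $j_*=O(K\log n)$ with $\tau_{j_*}\le n^{-4}$.

Suppose the algorithm in the theorem exists. Run it on the instances built from $\tau_jp$ and $\tau_jp_0$, for $1\le j\le j_*$. By (1), (15) and Lemma 8.1, each run estimates $\Gamma(\tau_j\|p\|)$ or $\Gamma(\tau_j)$ to error $2n^{-3\varepsilon}$, with probability at least $0.81-o(1)$. Medians of $O(\log n)$ independent runs make all these estimates valid whp.

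If $\omega<\ell$, every difference $\Gamma(\tau_j\|p\|)-\Gamma(\tau_j)$ is nonpositive. If $\omega\ge\ell$, the difference is at least $\Gamma(\tau_{j-1})-\Gamma(\tau_j)$. Telescoping and (16) then show that some difference is at least

$$cn^{-5\varepsilon/2}/j_*\ge n^{-13\varepsilon/5}.$$

This is much larger than the estimation error, so the comparisons decide the clique problem. $\square$

## 9 Interpretation for algorithms on typical disorder

In [1], a single adaptively selected mode obstructs one Markov chain. Polynomially many modes can hold an NP-hard instance, and then obstruct every efficient algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For perturbations of the couplings, Corollary 1.4 covers the value $\beta=19/20$ considered there.

On $\mathcal N_\varepsilon(W)$, both standard methods are optimal in the worst case: message passing for finding a configuration, and the largest eigenvalue for bounding the optimum. Under the additional constraint $\|J-W\|_{\rm op}\le\delta$, the infimum of achievable additive errors lies between $c\delta^{12}$ and $\delta/2$. We leave its order in $\delta$ open.
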